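# PMU-based estimation of damped flux-decay generators with unknown reactance – At most six fits to a non-degenerate record and a sharp sixth-root noise bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic generator observer of Lorenz-Meyer, Suchantke and Schiffer works with phasor measurement unit (PMU) data and needs no model of the excitation system, but it does need the quadrature-axis reactance. We determine how much ambiguity arises when this reactance is unknown too. We use the third-order flux-decay model in generating operation, with positive damping, known stator resistance, measured mechanical torque and arbitrary field voltage. Suppose that on some time window the apparent impedance is not constant and the power imbalance is not a single exponential. Then at most six triples of reactance, inertia and damping reproduce the record. Given a priori bounds on parameters and signals, and noise of small amplitude $\epsilon$, these triples can be located within $O(\epsilon^{1/6})$, with a constant that depends on the record. For the correct candidate, the angle and speed errors are ultimately bounded to the same order. Explicit records show that neither the number six nor the exponent for the parameters can be improved.

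## I. Introduction

### A. Motivation

A system operator who estimates the parameters of a generator from PMU data usually does so because the plant's documentation is missing. The method developed in [1], [2] suits this situation, since it works for any voltage regulator and stabilizer. It computes the rotor angle from the stator equation and then fits the swing equation. Its errors are shown in [3] to be ultimately bounded under persistent excitation and small bounded noise.

However, the first step requires the quadrature-axis reactance $x_q$, which belongs to the same missing documentation. A wrong value yields a wrong rotor angle. This angle may still obey a swing equation exactly, with another inertia, because the unknown field voltage absorbs every other discrepancy. How many different machines can explain one record, and what becomes of the error bound?

Earlier work does not answer this. The extension to the fourth-order model in [4] also takes the reactances as known. Least-squares and Bayesian methods calibrate generator parameters numerically [5], [6], and Fisher information quantifies local sensitivity in a given experiment [7]. General identifiability theory treats sufficiently exciting or generic experiments [8], [9], whereas an operator must work with the record that occurred.

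The closest result in spirit is that of Bernard and Praly [10]. For a permanent magnet motor with unknown resistance, and under conditions on the trajectory, they obtain at most six indistinguishable solutions from a polynomial of degree six. In our problem, eliminating inertia and damping gives a polynomial in $x_q$ of degree up to twelve. The sharp bounds need other tools, among them Ax's theorem on the exponential function [11].

### B. Contributions

Under the model and the non-degeneracy condition of Section II, we prove the following.

1. At most six machines fit a record, and each fit has multiplicity at most six. No genericity, persistence or roughness of the signals is assumed.
2. Given a priori bounds and small noise, a fit of multiplicity $m$ is located within $O(\epsilon^{1/m})$, and this order is optimal for the window used. For the true machine, the observer of [2] then has an ultimate bound of at most the same order.
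3. Both sixes are attained. In one example, a PMU timing error of 23 ns hides for all time a difference of 0.2 p.u. in $x_q$ and a factor 1.5 in inertia.

Section II sets up the model, Section III proves the bounds, Section IV gives the extremal records and Section V concludes.

## II. Model of the generator and its record

Let $V=V_te^{j\theta_t}$ and $I=I_te^{j\phi_t}$ be the terminal phasors. The flux-decay model used in [2], [3] is

$$
\begin{aligned}
&\dot\delta=\omega,\qquad \dot\omega=-a\omega+b(T_m-T_e),\\
&T_{d0}'\dot E_q'=-E_q'-(x_d-x_d')I_d+E_f,\\
&\big(E_q'+(x_q-x_d')I_d\big)e^{j\delta}=V+(R_s+jx_q)I .
\end{aligned}\tag{1}
$$

Here $\delta$ is the rotor angle, $\omega$ the relative speed, $E_q'$ the internal voltage, $E_f$ the field voltage and $I_d=I_t\sin(\delta-\phi_t)$. The inertia $H$ and damping $D$ enter through $a=\omega_sD/(2H)>0$ and $b=\omega_s/(2H)>0$, where $\omega_s$ is the synchronous speed. The air-gap torque is $T_e=\operatorname{Re}(V\bar I)+R_sI_t^2$, with $R_s$ known. As in [2], the factor multiplying $e^{j\delta}$ is taken to be positive.

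A *record* is a triple $(V,I,T_m)$ with $V,I$ continuously differentiable, $T_m$ continuous and $T_e>0$. It determines

$$
u=T_m-T_e,\qquad z=j(V/I+R_s),\qquad \phi=\phi_t+\pi/2,
$$

and $\operatorname{Im}z=T_e/I_t^2>0$. For a trial reactance $x$, the algebraic observer of [2] returns the argument $\delta_x$ of $\psi_x=V+(R_s+jx)I$. Since $\psi_x=jI(x-z)$,

$$
\delta_x=\phi+\arg(x-z),\qquad \arg(x-z)\in(-\pi,0).\tag{2}
$$

**Definition 1.** A *machine* is a triple $p=(x,a,b)\in(0,\infty)^3$. It *fits* the record on $[0,T]$ if $\delta_x$ is twice continuously differentiable there and

$$
\ddot\delta_x+a\dot\delta_x=bu.\tag{3}
$$

A fitting machine reproduces the record in the full model (1), whatever $x_d,x_d',T_{d0}'$ are. Indeed, the third line of (1) defines $E_q'$, and the second then defines $E_f$.

**Assumption 1.** On $[0,T]$, (i) the apparent impedance $V/I$ is not constant, and (ii) $u$ is not of the form $Ce^{\mu t}$ with $C,\mu\in\mathbb R$.

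If (i) fails, all $\delta_x$ differ by constants, so every reactance fits if one does. Condition (ii) makes $\dot\delta_x$ and $u$ linearly independent for each fitting machine, because $\dot\delta_x=ku$ would turn (3) into $k\dot u=(b-ak)u$. Hence distinct fitting machines have distinct reactances.

**Remark 1.** Any continuously differentiable $(\phi,z,u)$ with $\operatorname{Im}z>0$ and $u$ bounded comes from a record with constant torque. Choose $T_m>\sup u$ and set $I_t^2=(T_m-u)/\operatorname{Im}z$, $\phi_t=\phi-\pi/2$ and $V=-(jz+R_s)I$.

## III. State and parameter estimation with unknown reactance

### A. Reduction to analytic signals

We treat seven distinct fits and one sevenfold fit in a common setting. Let $\Pi$ be a polynomial of degree seven with only real roots, and let $\mathcal R=\mathbb R[x]/(\Pi)$. A function of $x$ that is analytic near the roots has a class in $\mathcal R$, given by Hermite interpolation. Write $\gamma(z)$ for the class of $\arg(x-z)$. For fixed $a,b,c\in\mathcal R$ with $b$ invertible, consider

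$$
\dot\delta+a\delta=bU+c,\qquad \delta=\phi+\gamma(z).\tag{4}
$$

The unknowns are real functions $\phi\in C^1$ and $U\in C^0$, and a $C^1$ curve $z$ in the upper half-plane. This is the integrated form of (3), with $\dot U=u$.

**Lemma 1.** *If (4) has a solution with non-constant $z$, then on some interval it has a real-analytic solution with non-constant $z$.*

*Proof.* With $Q_z=(x-z)(x-\bar z)$ we have

$$
\dot\delta=\big[\dot\phi\,Q_z-\operatorname{Im}\big(\dot z(x-\bar z)\big)\big]/Q_z .\tag{5}
$$

Thus $(\dot\phi,\dot z)\mapsto\dot\delta$ is a linear bijection onto $\mathcal T(z)=\{P/Q_z:\deg P\le2\}\subset\mathcal R$. It has a left inverse that is analytic in $z$. The scalars lie in $\mathcal T(z)$ and correspond to $\dot z=0$.

A non-scalar element lies in $\mathcal T(z)$ for at most one $z$. Indeed, $P_1/Q_{z_1}=P_2/Q_{z_2}$ in $\mathcal R$ gives $P_1Q_{z_2}=P_2Q_{z_1}$ as polynomials, since the degrees are below seven. For $z_1\ne z_2$ this forces $Q_{z_1}\mid P_1$. There are three cases.

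- *$b$ is not scalar.* Choose a time with $\dot z\ne0$ and $b\notin\mathcal T(z)$. Nearby, the condition $bU+c-a\delta\in\mathcal T(z)$ expresses $U$ analytically in $(\phi,z)$. The left inverse then gives an analytic differential equation for $(\phi,z)$.
- *$b$ is scalar and $a$ is not.* In the same way, $c-a\phi-a\gamma(z)\in\mathcal T(z)$ expresses $\phi$ analytically in $z$. The scalar $bU$ does not affect $\dot z$, so $z$ solves an analytic differential equation.
- *Both are scalar.* Replace $(\phi,U)$ by $(0,\,U-(\dot\phi+a\phi)/b)$. Again $z$ solves an analytic differential equation.

In each case $z$ and $\phi$ are analytic, and so is $U$ by (4). ∎

Below we compute in the field of quotients of complex-valued analytic functions on this interval, where $\bar z$ denotes $t\mapsto\overline{z(t)}$. We use the following theorem.

**Theorem (Ax [11, Thm. 3]).** *If $f_1,\dots,f_\rho$, $\rho\ge1$, are analytic functions whose derivatives are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_\rho,e^{f_1},\dots,e^{f_\rho})$ has transcendence degree at least $\rho+1$ over $\mathbb C$.*

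### B. The number of fitting machines

**Proposition 1.** *Under Assumption 1, at most six machines fit the record on $[0,T]$.*

*Proof.* Suppose that $(x_i,a_i,b_i)$, $i=1,\dots,7$, fit, and take $\Pi=\prod(x-x_i)$. Lemma 1 gives analytic functions, with $z$ non-constant, such that

$$
a_i\delta_i=b_iU+c_i-\dot\phi-\dot\gamma_i,\qquad \delta_i=\phi+\gamma_i,\qquad \gamma_i=\arg(x_i-z).\tag{6}
$$

Put $\kappa=e^{2j\phi}$ and $r_i=(x_i-z)/(x_i-\bar z)$, so that $e^{2j\delta_i}=\kappa r_i$. Define

$$
N'=\Big\{\lambda\in\mathbb R^7:\sum\lambda_i\dot\delta_i=0\Big\},\qquad N=\Big\{\lambda\in N':\sum\lambda_i=0\Big\},
$$

and let $\nu=\dim_{\mathbb Q}(N\cap\mathbb Q^7)$.

*Step 1: $\nu\ge3$.* By (6), all $\delta_i$ and $e^{2j\delta_i}$ lie in

$$
K=\mathbb C(z,\bar z,\dot z,\dot{\bar z},\kappa,\dot\phi,U).
$$

Let $h\in\{1,2\}$ be the transcendence degree of $F=\mathbb C(z,\bar z)$. The first four generators of $K$ have transcendence degree at most $2h$. We apply Ax's theorem to a maximal subfamily of the $2j\delta_i$ with $\mathbb Q$-independent derivatives.

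If $N'\setminus N$ contains no rational vector, this subfamily has $7-\nu$ members. Hence

$$
8-\nu\le\operatorname{trdeg}K\le2h+3.\tag{7}
$$

Otherwise it has $6-\nu$ members. An integer vector in $N'\setminus N$ then shows that $\kappa$ is algebraic over $F$ and that $\dot\phi\in F(\dot z,\dot{\bar z})$. Hence $7-\nu\le2h+1$.

In both cases $\nu\ge1$. A nonzero integer vector $\lambda\in N$ makes $\prod r_i^{\lambda_i}$ constant, which is a nontrivial algebraic relation between $z$ and $\bar z$. So $h=1$ and $\dot{\bar z}\in F\dot z$, and the two inequalities give $\nu\ge3$. Moreover, $\nu=3$ is possible only in the first case, with equality in (7). Thus

$$
\nu=3\ \Longrightarrow\ \dot z,\dot\phi,U\text{ are algebraically independent over }F.\tag{8}
$$

*Step 2: $\nu=3$.* The field $F$ is the function field of a compact Riemann surface. Let $E_i$ be the divisor of zeros of $z-x_i$ minus the divisor of zeros of $\bar z-x_i$, and put $N_0=\{\lambda\in\mathbb R^7:\sum\lambda_iE_i=0\}$. We claim that

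$$
N=\Big\{\lambda\in N_0:\sum\lambda_i=0\Big\}.\tag{9}
$$

For $\lambda\in N$, the differential $\sum\lambda_i\,dr_i/r_i$ vanishes. Its residue at a point $v$ is $\sum\lambda_iE_i(v)$, since the contributions of the poles of $z$ and $\bar z$ cancel. Conversely, the right side of (9) is spanned by integer vectors. For these, $\prod r_i^{\lambda_i}$ has no zeros or poles and is constant. This proves (9) and shows that $\dim N=\nu$.

The matrix with rows $(E_1(v),\dots,E_7(v))$ has two properties.

(A) Each row has at most one positive and at most one negative entry. Therefore $\lambda\in N_0$ implies $|\lambda|\in N_0$, with absolute values taken entrywise.

(B) At most two columns vanish. This is a classical value-sharing argument. If $E_1=E_2=E_3=0$, then $r_1/r_2$ is constant. At a point where $z=x_3$ we also have $\bar z=x_3$, so the constant is $1$. This gives $z=\bar z$, which is false.

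Let $G$ be a set of columns. A basis chosen among the rows of this submatrix must meet every nonzero column, and each row meets at most two. The rank is therefore at least $(|G|-2)/2$, and

$$
\dim\{\lambda\in N_0:\operatorname{supp}\lambda\subset G\}\le|G|/2+1.\tag{10}
$$

By (A) and (9), $\dim N_0=\nu+1$. Taking all seven columns in (10) gives $\nu\le3$, so $\nu=3$.

*Step 3: contradiction.* Write $\dot\gamma_i=h_i\dot z$ with $h_i\in F$. By (8), $N'=N$, and $\lambda\in N$ holds exactly when $\sum\lambda_i=\sum\lambda_ih_i=0$. For $\lambda\in N$, equation (6) shows that

$$
\sum_i\frac{\lambda_i}{a_i}\big(b_iU+c_i-\dot\phi-h_i\dot z\big)
$$

is constant. By (8) again, $(\lambda_i/a_i)_i\in N$. So $N$ is invariant under $\operatorname{diag}(1/a_i)$, and hence under restriction to any group of indices on which $a_i$ takes one of its values.

Suppose that two different groups support nonzero vectors $\lambda,\lambda'\in N$, scaled to equal $\ell^1$-norm. By (A) and (9), $|\lambda|-|\lambda'|\in N$. Its restriction $|\lambda|$ has nonzero sum, which is impossible. Thus $N$ is supported on a single group $G$. By (A) the same holds for the four-dimensional space $N_0$, and (10) gives $|G|\ge6$.

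On the other hand, the functions $\dot\delta_i/b_i$ for $i\in G$ solve the same equation $\dot w+a_iw=\dot U$. They span at most two dimensions, so $3=\dim N'\ge|G|-2$. This contradicts $|G|\ge6$. ∎

### C. The multiplicity of a fit

Let $\mathcal I$ denote integration from $0$, and let $\mathcal P$ be the orthogonal projection of $L^2(0,T)$ onto the complement of the affine functions. The residual

$$
r(p)=\mathcal P\big[\delta_x+a\,\mathcal I\delta_x-b\,\mathcal I^2u\big]\tag{11}
$$

involves no derivatives and vanishes exactly when $p$ fits.

Let $p_0=(x_0,a_0,b_0)$ fit. By Assumption 1(ii), $\mathcal P\mathcal I\delta_{x_0}$ and $\mathcal P\mathcal I^2u$ are linearly independent. For $x$ near $x_0$, the minimizer $(a(x),b(x))$ of $\|r(x,\cdot,\cdot)\|$ is therefore unique and analytic in $x$. The function $\varrho(x)=r(x,a(x),b(x))$ is analytic with values in $C^1[0,T]$. We call its order of vanishing at $x_0$ the *multiplicity* of $p_0$.

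**Proposition 2.** *Under Assumption 1, every fitting machine has multiplicity at most six.*

*Proof.* Suppose that $\varrho=O(\xi^7)$, where $\xi=x-x_0$. Differentiating in time gives (4) with $\Pi=\xi^7$, and by Lemma 1 we may assume that the solution is analytic. From now on $a_l,b_l,c_l$ are the coefficients of $\xi^l$ in $a,b,c$.

Put $y=1/(\bar z-x_0)=\sigma+jq$, with $\sigma$ real and $q>0$. Then

$$
\delta=\delta_0+\arg(1-\xi\bar y)=\delta_0+\sum_{l=1}^6e_l\xi^l,\qquad e_l=\frac{y^l-\bar y^l}{2jl},
$$

where $\delta_0=\delta_{x_0}$. The coefficients of (4) read

$$
\dot e_l+a_0e_l+\sum_{i=1}^{l-1}a_ie_{l-i}=b_lU-a_l\delta_0+c_l,\qquad l=1,\dots,6.\tag{12}
$$

Let $W\subset\mathbb R^6$ be the orthogonal complement of $(a_l)_{l=1}^6$ and $(b_l)_{l=1}^6$. The *degree* of a nonzero $\lambda\in W$ is the index $d$ of its last nonzero entry, and we normalize $\lambda_d=1$. The number of degrees that occur is $\dim W\ge4$. For $g_\lambda=\sum\lambda_le_l$, equation (12) gives

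$$
\dot g_\lambda+a_0g_\lambda-\sum\lambda_lc_l\in\operatorname{span}(e_1,\dots,e_{d-1}).\tag{13}
$$

*Step 1: $y$ and $\bar y$ are algebraically dependent.* We have $2j\dot g_\lambda=f_\lambda(y)\dot y-f_\lambda(\bar y)\dot{\bar y}$, where $f_\lambda(y)=\sum\lambda_ly^{l-1}$. For three vectors of degrees $d_1<d_2<d_3$, the determinant with rows $(f_\lambda(y),f_\lambda(\bar y),\dot g_\lambda)$ therefore vanishes. By (13), it is a polynomial in $y,\bar y$. Its top homogeneous part is a nonzero multiple of

$$
\det\Big(y^{d_i-1},\ \bar y^{d_i-1},\ \frac{y^{d_i}-\bar y^{d_i}}{d_i}\Big)_{i=1,2,3}.
$$

The term of lowest degree in $\bar y$ is $\pm(1/d_2-1/d_3)\,\bar y^{d_1-1}y^{d_2+d_3-1}\ne0$. So the relation is nontrivial.

*Step 2: $\sigma$ is constant.* The field $F=\mathbb C(y,\bar y)$ is the function field of a compact Riemann surface. If some $g_\lambda$ is non-constant, then (13) shows that $d/dt$ maps $F$ into itself. If all are constant, (13) holds with the zero derivation of $F$, which we then use in this step.

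Call a nonzero $g\in F$ *damped* at a point $v$ if $\dot g/g$ takes the value $-a_0$ there. All functions damped at $v$ have the same order at $v$. To see this, take a local parameter $s\in F$ and write

$$
\dot g/g=(\dot s/s)\,\big(\operatorname{ord}_vg+O(s)\big).\tag{14}
$$

Since $a_0\ne0$, either $\dot s/s$ has a pole and the order is zero, or the order is determined by the value of $\dot s/s$.

Let $v$ be any pole of $y$ or $\bar y$. The estimates below are symmetric in the two, so assume $\operatorname{ord}_vy=-n\le\operatorname{ord}_v\bar y$. Let $\zeta$ be the value of $\bar y/y$ at $v$. If $\lambda$ has degree $d$ and $\zeta^d\ne1$, then $g_\lambda$ has order $-dn$ and is damped, by (13). This can occur for at most one degree. Hence $\zeta^d=1$ for at least three $d\in\{1,\dots,6\}$, which forces $\zeta=\pm1$.

If $\zeta=1$, then $e_l$ has order $\operatorname{ord}_vq-(l-1)n$. The vectors of $W$ with $\sum\lambda_lc_l=0$ form a space of dimension at least three. By (13) they give damped functions of different orders, which is impossible.

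Thus $\zeta=-1$. The degrees that occur are $2,4,6$ and exactly one odd number, which we call $d$ from now on. In particular $\dim W=4$, and damped functions have order $-dn$. Also $\operatorname{ord}_vq=-n<\operatorname{ord}_v\sigma$.

The vector of degree two gives $g_\lambda=(\sigma+\lambda_1)q$. If $\sigma$ had a pole at $v$, this function would have order strictly between $-2n$ and $-n$, and would be damped by (13). That is impossible, so $\sigma$ has no poles and is constant.

*Step 3: contradiction.* Now $F=\mathbb C(q)$, and the derivation is $d/dt$ because a damped function exists. Since $\dim W=4$, the vectors $(a_l)$ and $(b_l)$ are independent, and (12) gives $\delta_0,U\in F$. Use $\xi/(1-\sigma\xi)$ as the new generator of $\mathcal R$ and call it $\xi$ again. This preserves $a_0$ and $b_0$, and gives

$$
\delta=\delta_0+\xi q-\xi^3q^3/3+\xi^5q^5/5 .
$$

Applying (14) at $q=\infty$ shows that $\dot q/q$ tends to $\mu=-a_0/d$ there. Hence $\tau=\exp\int\mu\,dq/\dot q$ can be normalized to a Laurent series $\tau=q+O(1)$ in $1/q$, and the derivation acts as $\mu\tau\,d/d\tau$. Expand (4) in powers of $\tau$, and denote the coefficient of $\tau^k$ by a superscript $[k]$. For $k=1,3,5$ we obtain, modulo $\xi^7$,

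$$
(k\mu+a)\,\delta^{[k]}=b\,U^{[k]},\qquad \delta^{[k]}=\delta_0^{[k]}\pm\xi^k/k+O(\xi^{k+1}).\tag{15}
$$

Here $U^{[k]}$ and $\delta_0^{[k]}$ are numbers.

For $k=d$ we have $k\mu+a=a-a_0$, so setting $\xi=0$ gives $U^{[d]}=0$. As $\delta^{[d]}$ vanishes to order at most $d$, it follows that $a-a_0=O(\xi^{7-d})$.

Let $k<k'$ be the other two elements of $\{1,3,5\}$. For these, $k\mu+a$ and $k'\mu+a$ are invertible. Since $\delta^{[k]}$ and $\delta^{[k']}$ are nonzero, (15) shows that they are invertible too, and

$$
\frac{\delta^{[k]}}{\delta^{[k']}}=\frac{U^{[k]}}{U^{[k']}}\cdot\frac{k'\mu+a}{k\mu+a}=\text{const}+O(\xi^{7-d}).
$$

By (15), the left side has a nonzero coefficient at $\xi^k$. Hence $k+d\ge7$. But $(d,k)$ is $(1,3)$, $(3,1)$ or $(5,1)$. ∎

### D. Influence of measurement noise

As in [3], the signals $V_t,\theta_t,I_t,\phi_t,T_m$ are observed with additive errors. We take these to be measurable and bounded by $\epsilon$, and mark quantities computed from noisy data by a hat.

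**Assumption 2.** The true machine fits on $[0,\infty)$ and lies in a known compact box $\mathcal B\subset(0,\infty)^3$. There are known upper bounds on $|V|,|I|,|T_m|$, and a known positive lower bound on $|\psi_x|$, valid for all $t\ge0$ and all reactances $x$ in the box.

Compute $\hat\delta_x=\hat\phi_t+\operatorname{Arg}(\hat\psi_xe^{-j\hat\phi_t})$ with the principal argument. The noiseless number $\psi_xe^{-j\phi_t}$ has positive real part $T_e/I_t$ and is bounded away from zero. For small $\epsilon$, both $\hat\delta_x-\delta_x$ and $\hat u-u$ are therefore $O(\epsilon)$ uniformly. So $\|\hat r-r\|\le C_0\epsilon$ on $\mathcal B$, with a known constant $C_0$. Our parameter estimate is the set

$$
\hat{\mathcal S}=\{p\in\mathcal B:\|\hat r(p)\|\le C_0\epsilon\}.
$$

For a candidate $(\hat x,\hat a,\hat b)\in\hat{\mathcal S}$ and $t\ge T$, we run the observer of [2] with a gain $k>0$:

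$$
\hat\delta=\hat\delta_{\hat x},\qquad \hat\omega=w+k\hat\delta,\qquad \dot w=-(\hat a+k)\hat\omega+\hat b\hat u.\tag{16}
$$

**Proposition 3.** *Let Assumptions 1 and 2 hold. Let $p_i$ be the machines in $\mathcal B$ that fit on $[0,T]$, and let $m_i$ be their multiplicities. There are constants $C,c>0$, depending on the record, the a priori bounds, $T$ and $k$, such that the following holds for all sufficiently small $\epsilon$.*

*(a) The set $\hat{\mathcal S}$ contains every $p_i$ and lies in the union of the balls of radius $C\epsilon^{1/m_i}$ around the $p_i$.*

*(b) If $p_i$ is the true machine and the candidate lies in its ball, then*
$$\limsup_{t\to\infty}\big(|\hat\delta-\delta|+|\hat\omega-\omega|\big)\le C'\epsilon^{1/m_i},$$
*with a constant $C'$ that depends on the same data.*

*(c) If $p_i$ is interior to $\mathcal B$, some machine in $\mathcal B$ with reactance $x_i+c\epsilon^{1/m_i}$ fits a record on $[0,T]$ that differs from the given one only by errors of at most $\epsilon$ in $\theta_t$ and $\phi_t$.*

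*Proof.* (a) The first claim follows from $r(p_i)=0$. Every $p\in\hat{\mathcal S}$ satisfies $\|r(p)\|\le2C_0\epsilon$. By compactness, $p$ is close to some $p_i$ when $\epsilon$ is small. There, orthogonality of the least-squares residual gives

$$
\begin{aligned}
\|r(p)\|^2&=\|\varrho(x)\|^2+\big\|(a-a(x))\mathcal P\mathcal I\delta_x-(b-b(x))\mathcal P\mathcal I^2u\big\|^2\\
&\ge c_1\big(|x-x_i|^{2m_i}+|a-a(x)|^2+|b-b(x)|^2\big)
\end{aligned}
$$

with $c_1>0$. The claim follows because $a(x)$ and $b(x)$ are Lipschitz.

(b) Since $|\partial_x\delta_x|\le I_t/|\psi_x|$, the error $\tilde\delta=\hat\delta-\delta$ is $O(\epsilon^{1/m_i})$ uniformly in time. The speed $\omega$ is bounded, because $a>0$ and $u$ is bounded. The variable $e=w+k\delta-\omega$ satisfies

$$
\dot e=-(\hat a+k)(e+k\tilde\delta)-(\hat a-a)\omega+\hat b\hat u-bu .
$$

This is an exponentially stable equation with forcing of size $O(\epsilon^{1/m_i})$. Finally, $\hat\omega-\omega=e+k\tilde\delta$.

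(c) We use the standard argument of two indistinguishable systems. For $x$ near $x_i$, let $\eta$ solve $\eta+a(x)\mathcal I\eta=-\varrho(x)$. As $a(x)>0$, variation of constants gives

$$
\|\eta\|_\infty\le2\|\varrho(x)\|_\infty=O(|x-x_i|^{m_i}).
$$

Multiply both $V$ and $I$ by $e^{j\eta}$. This preserves $u$ and $z$ and adds $\eta$ to $\delta_x$. The residual (11) of $(x,a(x),b(x))$ becomes zero. Take $x=x_i+c\epsilon^{1/m_i}$ with $c$ small. ∎

If $x_d'$ is known, the last line of (1) also yields $E_q'$ with an error of the order in (b). Propositions 1–3, together with the examples below, give our main result.

**Corollary 1.** *Under Assumptions 1 and 2 and for sufficiently small $\epsilon$, the set $\hat{\mathcal S}$ contains the true machine and lies in at most six balls of radius $O(\epsilon^{1/6})$, centered at the fitting machines. For candidates in the ball of the true machine, the errors of (16) are ultimately bounded by $O(\epsilon^{1/6})$. The constants depend on the record. No estimator whose output is guaranteed to contain the true machine can reduce the number of balls or improve the exponent of their radius for all such records, even with data on $[0,\infty)$.*

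**Remark 2.** Persistent excitation, as assumed in [3], does not restore uniqueness. Take any three machines with distinct reactances. By (5), the map $(\phi,z)\mapsto(\delta_{x_1},\delta_{x_2},\delta_{x_3})$ is a local diffeomorphism at every operating point. Let $u$ be a small sinusoid, and prescribe each angle as its operating value plus that machine's zero-mean periodic response to $u$. Remark 1 turns this into a periodic record that all three machines fit. For each of them $(\omega,u)$ is persistently exciting, because the two sinusoids differ in phase by an angle in $(0,\pi/2)$.

## IV. Extremal records

Both examples are exact and hold for all $t\ge0$. Numerical values of $H$ refer to 50 Hz.

### A. Six machines with one record

Let $z=1.5+0.2e^{j\vartheta}$ with $\vartheta\in(0,\pi)$, and write $x=1.5+0.2s$. Then

$$
\frac{d}{d\vartheta}\arg(x-z)=\frac12+\frac{1-s^2}{2(1-2s\cos\vartheta+s^2)}.
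$$

Define

$$
\alpha=\arctan\big(3\tan\tfrac\vartheta2\big),\qquad \beta=\arctan\big(\tfrac13\tan\tfrac\vartheta2\big).
$$

The last fraction above equals $d\alpha/d\vartheta$ for $s=\frac12$ and $d\beta/d\vartheta$ for $s=-\frac12$. It changes sign under $s\mapsto1/s$ and vanishes for $s=\pm1$.

Fix any $a>0$. The sum $\alpha+2\beta$ increases from $0$ to $3\pi/2$ on $(0,\pi)$, so we can define $\vartheta(t)$ by $\alpha+2\beta=2+e^{-at}$. Set

$$
\phi=4\beta-\vartheta/2,\qquad u=(\ddot\beta+a\dot\beta)/10,
$$

and form a record with constant $T_m$ by Remark 1. By (2), the angles are as follows, up to additive constants.

| $x$ | 1.1 | 1.3 | 1.4 | 1.6 | 1.7 | 1.9 |
|---|---|---|---|---|---|---|
| $\delta_x$ | $3\beta$ | $4\beta$ | $5\beta$ | $2\beta+e^{-at}$ | $4\beta$ | $6\beta-e^{-at}$ |
| $b$ | 30 | 40 | 50 | 20 | 40 | 60 |
| $H$ [s] | 5.24 | 3.93 | 3.14 | 7.85 | 3.93 | 2.62 |

Each column satisfies (3) with the common value of $a$. Assumption 2 holds for any box containing the six machines, and Assumption 1(i) is clear.

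If Assumption 1(ii) failed, $\beta$ and $\alpha$ would extend to entire functions. The non-constant meromorphic function $\tan\alpha=9\tan\beta$ would then omit $\pm j$ and $\pm9j$, contradicting Picard's theorem. So the bound of Proposition 1 is attained.

### B. A record with sixth-root sensitivity

Let $q=e^{-t}$, $\delta_0=q+q^3$ and $x_0>0$. Consider the record

$$
I=qe^{j\delta_0},\qquad V=\big(1-(R_s+jx_0)q\big)e^{j\delta_0},\qquad T_m=q-\frac{4q+6q^3}{40}.
$$

Here $T_e=q$, and the machine $(x_0,5,40)$ fits with $E_q'=E_f=1$. It is a generator being unloaded at constant field voltage. Assumption 1 holds, and so does Assumption 2 for any box containing this machine, because $\psi_{x_0+\xi}=(1+j\xi q)e^{j\delta_0}$. The trial angles are

$$
\delta_{x_0+\xi}=q+q^3+\arctan(\xi q).
$$

No other machine fits. By analyticity, (3) would hold for all $t\ge0$. For $\xi\ne0$, the terms in $q^5$ and $q^7$ would then require both $a=5$ and $a=7$.

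Nevertheless, for $0<\xi\le0.2$ put

$$
a=\frac{15-3\xi-6\xi^3}{3-3\xi-2\xi^3},\qquad b=10(a-1)(1+\xi),
$$

$$
\delta^\star=(1+\xi)q+\Big(1-\frac{\xi^3}3\Big)q^3+\frac{\xi^5}5e^{-at}.
$$

Comparing the coefficients of $q$ and $q^3$ gives $\ddot\delta^\star+a\dot\delta^\star=bu$. Since $0<a-5\le5.11\,\xi$, the difference $\eta=\delta^\star-\delta_{x_0+\xi}$ satisfies

$$
|\eta(t)|\le\frac{\xi^5}{5}(a-5)\,te^{-5t}+\frac{\xi^7}{7}\le\frac{\xi^6}{9}\qquad\text{for all }t\ge0 .
$$

The machine $(x_0+\xi,a,b)$ therefore fits the record obtained by multiplying $V$ and $I$ by $e^{j\eta}$. Take $\xi=(9\epsilon)^{1/6}$ with $\epsilon\le7\cdot10^{-6}$. The two machines can then produce identical noisy data forever, and every estimate of $x_q$ errs by at least $\frac12(9\epsilon)^{1/6}$ for one of them. The multiplicity is at least six, and exactly six by Proposition 2.

For $\xi=0.2$ we obtain $b\approx60.2$, so the two inertias are 3.93 s and 2.61 s. The common angle error is below $7.2\cdot10^{-6}$ rad, which corresponds to a clock error of 23 ns.

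## V. Conclusion

Under Assumptions 1 and 2, the algebraic observer can be used without knowing the quadrature-axis reactance, at a cost that we have determined exactly in the worst case. Up to six machines may remain as candidates, and the parameter error may grow from order $\epsilon$ to order $\epsilon^{1/6}$.

The extremal records are special transients, and the first is strongly under-excited. We do not claim that they are typical. For a given fit, the error is of order $\epsilon$ exactly when the three partial derivatives of the residual (11) are linearly independent. The case of zero damping is not covered. Under persistent excitation, we have shown only that the largest number of fitting machines lies between three and six.
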